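# The Limits of Group-Strategyproof Cake Cutting for Piecewise Constant Valuations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For piecewise uniform valuations, Aziz and Ye gave cake cutting algorithms that are envy-free, Pareto optimal and group-strategyproof. We study what remains possible for piecewise constant valuations when no coalition may raise the expected utility of all its members. Algorithms may randomize and discard cake.

We first prove a structure theorem. On a cake with many cells, drawn independently from a smooth prior with full support, the outcome of every such algorithm is with high probability close to a *serial* rule. It follows that none of them guarantees each of $n$ agents more than about $1/\ln n$ of her market equilibrium utility, although $1/e$ is attainable against individual manipulation.

For anonymous algorithms we obtain the tight bound $1/n$, and it holds on typical instances. If values are i.i.d. from a distribution with a uniform component on its range, then with high probability no agent gets more than $1/n+o(1)$ of her value for the cake. If the distribution also has a density, resistance to coalitions of size at most two already limits anonymous algorithms to $4/n$.

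## 1 Introduction

Cake cutting models the division of a heterogeneous divisible resource among $n$ agents. Since valuations are private, an algorithm should give the agents no reason to misreport them. Agents who share a resource usually know each other, so joint misreports are a natural concern as well.

Aziz and Ye [2] asked which combinations of fairness, efficiency and incentive properties are achievable. For piecewise uniform valuations, their algorithms CCEA and MEA coincide with the mechanism of Chen et al. [7], and they showed that it is group-strategyproof. For piecewise constant valuations, none of their algorithms resists coalitions. The Market Equilibrium Algorithm (MEA), which maximizes the product of utilities, can be manipulated by one agent. Their randomized serial dictatorship can be manipulated by two.

Individual manipulation can be prevented at a constant cost: Cole et al. [8] give every agent $1/e$ of her MEA utility with a strategyproof mechanism. Coalitions can be defeated by dividing everything equally, which guarantees only $1/n$. This paper addresses the following question: *how much better than equal division can an algorithm for piecewise constant valuations be, if it must resist coalitions?*

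We use the weaker of the two coalitional notions in [2]. An algorithm is *weakly group-strategyproof* if no coalition can misreport so that each member gains strictly in expectation. An agent's *share* is her expected utility divided by her value for the whole cake.

We study random cakes with $m$ equal cells, whose value vectors are drawn independently from a prior. A *rule* specifies the fraction of a cell that each agent gets, as a function of the agents' values for that cell. It is *serial* if the agents can be ordered so that each agent's fraction depends only on her own value and those of her predecessors. Section 2 has the formal definitions.

Our first result assumes no fairness, efficiency or continuity.

**Theorem 1.** *Fix a prior with a positive smooth density on $(0,1)^n$, finitely many bounded measurable functions $\theta$ on $(0,1)^n$, and $\varepsilon>0$. For all sufficiently large $m$, every weakly group-strategyproof algorithm has the following property. With probability at least $1-\varepsilon$ there is a serial rule $\xi$, which may depend on the profile, such that*
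$$\Big|\frac1m\sum_{c=1}^m\theta(v(c))\,x_i(c)-\mathbb E[\theta\,\xi_i]\Big|\le\varepsilon\quad\text{for all } i \text{ and } \theta .$$
*Here $v(c)$ is the value vector of cell $c$, and $x_i(c)$ is the expected fraction of that cell given to agent $i$.*

This structure rules out every constant guarantee. Let $H_k=1+\frac12+\dots+\frac1k$.

**Theorem 2.** *For every weakly group-strategyproof algorithm for piecewise constant valuations and every $\varepsilon>0$, there is a profile on which some agent's share is at most $1/(1+H_{n-1})+\varepsilon$, although all agents could simultaneously get share $1-\varepsilon$.*

An algorithm is *anonymous* if permuting the reports permutes the utilities. For such algorithms the loss is as large as possible, and it occurs on almost all instances. Call a distribution $F$ *gapless* if it is supported on an interval $[a,b]\subseteq[0,1]$ with $a<b$ and, for some $\kappa>0$, gives every subinterval $I$ probability at least $\kappa\cdot len(I)$.

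**Theorem 3.** *Let all values be i.i.d. from a gapless distribution, and fix $n$ and $\varepsilon>0$. For all sufficiently large $m$ and every anonymous weakly group-strategyproof algorithm, with probability at least $1-\varepsilon$ every agent's share is at most $1/n+\varepsilon$.*

**Theorem 4.** *In the setting of Theorem 3, suppose that the distribution also has a density, and that the anonymous algorithm is only required to resist coalitions of size at most two. Then, with probability at least $1-\varepsilon$, every agent's share is at most $4/n$.*

Table 1 lists the worst-case consequences. We do not know whether Theorem 2 is tight for $n\ge3$.

| Valuations | Requirement | Best guarantee | Reference |
|---|---|---|---|
| pw uniform | anonymous, group-strategyproof | $1$ | [2] |
| pw constant | anonymous, strategyproof | at least $1/e$ | [8] |
| pw constant | weakly group-strategyproof | between $1/n$ and $1/(1+H_{n-1})$ | Theorem 2 |
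| pw constant | anonymous, resists pairs | between $1/n$ and $4/n$ | Corollary 1 |
| pw constant | anonymous, weakly group-strategyproof | exactly $1/n$ | Corollary 1 |

*Table 1. The fraction of her MEA utility that can be guaranteed to every agent (pw: piecewise).*

All proofs are in the appendix.

## 2 Preliminaries

### 2.1 Cake cutting setting

The cake is $[0,1]$ and the set of agents is $N=\{1,\dots,n\}$, with $n\ge2$. Each agent has a piecewise constant value density function. An algorithm maps reported profiles to lotteries over allocations, and it may leave cake unallocated. Utility always means expected utility.

We only use valuations that are constant on each of $m$ equal cells, so a valuation is a vector $v_i\in[0,1]^m$. The algorithm may know the cells. Let $x_i(v)\in[0,1]^m$ list the expected fractions of the cells that agent $i$ receives, so that $\sum_i x_i(v)\le 1$. We assume throughout that these maps are Borel measurable.

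Write $\langle a,b\rangle=\frac1m\sum_c a(c)b(c)$ and $\|a\|=\langle|a|,1\rangle$. The utility of a truthful agent is $U_i(v)=\langle v_i,x_i(v)\rangle$. If her true valuation is $w$ and the reported profile is $v$, her utility is
$$U_i(v)+\langle w-v_i,x_i(v)\rangle. \tag{1}$$

### 2.2 Properties of cake cutting algorithms

A coalition $S$ *can manipulate* if, at some profile, it has reports that give every member strictly more utility while the other reports stay fixed. An algorithm is *weakly group-strategyproof* if no coalition can manipulate. It *resists pairs* if no coalition of size at most two can, and it is *strategyproof* if no single agent can.

Strategyproofness gives
$$U_i(w,v_{-i})\ge U_i(v)+\langle w-v_i,x_i(v)\rangle, \tag{2}$$
and hence
$$|U_i(w,v_{-i})-U_i(v)|\le\|w-v_i\|. \tag{3}$$
An agent's utility is therefore continuous in her own valuation. It can be discontinuous everywhere in the valuations of the others.

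### 2.3 Random cakes and signals

A rule is a measurable map $\xi$ from value vectors to $[0,1]^n$ with $\sum_i\xi_i\le1$, defined up to null sets. It is serial if there is an order $i_1,\dots,i_n$ such that $\xi_{i_k}$ depends only on coordinates $i_1,\dots,i_k$.

It is convenient to generate values from *signals*. Each cell independently draws $y\in\mathbb R^n$ from a positive smooth density $p$. Agent $i$ values the cell at $Q(y_i)$, where $Q:\mathbb R\to[0,1]$ is nondecreasing and $L$-Lipschitz. Let $\Phi$ be the standard normal distribution function.

- The priors of Theorem 1 arise with $Q=\Phi$.
- I.i.d. values from a gapless $F$ arise with standard normal $p$ and $Q=F^{-1}\circ\Phi$, because the quantile function $F^{-1}$ is $1/\kappa$-Lipschitz.

If $F$ has a density, then $Q'>0$ almost everywhere, since $Q$ maps $\{Q'=0\}$ to a null set. We set $Q'=0$ where the derivative does not exist.

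A signal profile $g$ has one row $g_i\in\mathbb R^m$ for each agent. Functions are applied to it cell by cell, and we write $U_i(g)$ and $x_i(g)$ for $U_i(Q(g))$ and $x_i(Q(g))$.

If one of our asymptotic theorems failed, there would be a counterexample algorithm for each of infinitely many $m$. We therefore fix a sequence of strategyproof algorithms indexed by $m$. Limits, $o(1)$ and "w.h.p." (with probability tending to one) refer to this sequence.

## 3 A detour to concentration of measure

A small misreport costs its author little, and it can be designed to help a partner. The difficulty is that the algorithm may respond by changing the partner's options arbitrarily. Concentration of measure lets us control this response at negligible cost. Call two vectors *close* if they differ in at most $m^{2/3}$ cells.

**Lemma 1.** *Let $\omega$ consist of $m$ independent random vectors, and let $E$ be an event of probability at least a constant $c>0$. Then w.h.p. $\omega$ is close to a point of $E$.*

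By (3), an event about one agent's utility can be brought about by adjusting only her partner's report.

**Lemma 2.** *Fix the rows $z$ of agents $3,\dots,n$. Let $Y,X^1,\dots,X^r$ be random rows that are jointly independent across cells. Suppose that, with probability at least $c>0$, $|U_1(X^l,Y,z)-u_l|\le\eta$ for all $l$. Then w.h.p. there is $\tilde Y$ close to $Y$ such that $|U_1(w,\tilde Y,z)-u_l|\le\eta+o(1)$ for all $l$ and all $w$ close to $X^l$.*

Two agents can make such adjustments for each other at the same time. We also need a first-order expansion and a way to pass to the limit.

**Lemma 3.** *Let $G$ be a real random variable with a density. As $s\to0$, uniformly over all random variables $\Delta$ with $\mathbb E\Delta^2\le s^2$,*
$$\mathbb E\,|Q(G+\Delta)-Q(G)-Q'(G)\Delta|=o(s).$$

**Lemma 4.** *Let $B_m$ be events of probability at least $c>0$. Fix countably many bounded measurable functions $\theta$, and countably many statistics of $g$ that tend to $0$ in probability. There are a subsequence of profiles $g\in B_m$ and a rule $\xi$ on signals such that the statistics tend to $0$ and*
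$$\langle\theta(g),1\rangle\to\int\theta p,\qquad \langle\theta(g),x_i(g)\rangle\to\int\theta\,\xi_i\,p\quad\text{for all }\theta, i .$$

## 4 Two ways to collude

A *test function* is a smooth function on $\mathbb R^n$ with compact support. For a test function $w$, define
$$\Gamma_i(w)=\big\langle Q'(g_i)\,w(g)/p(g),\;x_i(g)\big\rangle .$$
This is the rate at which agent $i$'s value for her current allocation changes when her signals move with velocity $w/p$.

The first manipulation is an *exchange of favours*. Perturbing the density to $p-t\,\partial_i\partial_j\psi$ changes only the dependence between agents $i$ and $j$. Either agent can cause this change alone. If both like it, each can misreport so as to cause half of it. Each then bears a lower-order loss from her own half and enjoys a first-order gain from her partner's.

**Lemma 5.** *Suppose that the algorithms resist pairs. Let $i\ne j$, let $\psi$ be a test function, and let $\gamma>0$.*

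*(a) The probability that both $\Gamma_i(\partial_j\psi)\ge\gamma$ and $\Gamma_j(\partial_i\psi)\ge\gamma$ tends to $0$.*

*(b) If the algorithms are anonymous, and $p$ and $\psi$ are symmetric in coordinates $i$ and $j$, then $\Gamma_i(\partial_j\psi)\to0$ in probability.*

The second manipulation is a *circulation*. A coalition moves its signals along a flow that preserves the prior, so the false profile has the same distribution as the true one.

**Lemma 6.** *Suppose that the algorithms are weakly group-strategyproof. Let $(w_i)_{i\in S}$ be test functions with $\sum_{i\in S}\partial_iw_i=0$, and let $\gamma>0$. The probability that $\Gamma_i(w_i)\ge\gamma$ for all $i\in S$ tends to $0$.*

Theorem 1 follows by combining the two lemmas. By duality, Lemma 6 gives each coalition nonnegative weights under which the influence of $i$ on $j$ equals that of $j$ on $i$. Lemma 5 forbids mutual influence of this kind. A member with positive weight is thus not influenced by any other member, and removing such members one at a time yields the serial order.

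## 5 Impossibility results

For Theorem 2 we construct a prior on which every serial rule does badly. In each cell, one agent's value is far above the rest, and this agent should receive the cell. The $k$th agent in the order has the highest value so far with probability $1/k$, and the prior hides whether a higher value is still to come. If every agent gets share $s$, the first $n-1$ agents therefore take about $sH_{n-1}$ of the cells that matter to the last one.

For Theorem 3 we move continuously from independent to identical valuations, by raising the correlation of Gaussian signals. Along this path all agents have nearly the same utility.

**Lemma 7.** *If the algorithms are anonymous and resist pairs, and $p$ is symmetric, then $U_i-U_j\to0$ in probability.*

By Lemma 5(b), the grand coalition can understate its correlation at no first-order cost. The common utility therefore cannot be higher for independent valuations than for identical ones, where each share is at most $1/n$. For Theorem 4, the same lemma shows that the other agents influence an agent's fraction only additively.

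Neither anonymity nor resistance to coalitions can be dropped from these two theorems. Consider the serial dictatorship underlying the algorithm CSD of [2], with a smaller quota: each agent in turn takes a best remaining piece of length $2\tau$. With a fixed order it is weakly group-strategyproof, since the earliest member of a coalition cannot gain. With a uniformly random order it is anonymous and strategyproof.

**Proposition 1.** *For all $n$ and $\varepsilon>0$, there are $\tau>0$ and a gapless distribution with a density such that, for i.i.d. values, w.h.p. this serial dictatorship gives every agent share at least $1-\varepsilon$ in every order.*

On these profiles MEA gives everyone share at least $(1-\varepsilon)^n$, because it maximizes the product of shares. The same holds for the profile in Theorem 2. Randomized equal division [7, 14] is anonymous and gives everyone share $1/n$, whatever is reported. Theorems 3 and 4 thus give the last two rows of Table 1.

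**Corollary 1.** *For piecewise constant valuations, the largest fraction of her MEA utility that an anonymous weakly group-strategyproof algorithm can guarantee to every agent is exactly $1/n$. The same holds for the geometric mean of the utilities. For anonymous algorithms that resist pairs, both fractions are at most $4/n$.*

**Remark 1.** The positive result for piecewise uniform valuations is unstable. Let each value be $1$ with probability $\tau$ and $0$ otherwise. On this domain CCEA is anonymous, group-strategyproof and Pareto optimal [2], so w.h.p. each share is at least $(1-\tau)^{n-1}-o(1)$. Now redraw each value uniformly from $[0,1]$ with any fixed positive probability, however small. The distribution becomes gapless, and Theorem 3 limits every share to $1/n+o(1)$. Its proof uses only reports with values in the support of the distribution.

## 6 Extensions

### 6.1 Small gains from collusion

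Every manipulation in our proofs gives each member a gain bounded away from zero as $m$ grows. The proofs thus apply to any sequence of strategyproof algorithms in which the largest such gain tends to zero.

Consequently, each of Theorems 1–4 still holds if coalitions are only prevented from gaining more than $\eta$ per member. Here $\eta>0$ depends on the fixed parameters of the theorem, but not on $m$ or on the algorithm.

### 6.2 Payments

Suppose that utilities are quasilinear and that the algorithm charges each agent an expected payment in $[0,1]$. Let $U_i$ denote utility net of payments. Then (1)–(3) and $|U_i|\le1$ still hold, and the lemmas use nothing else about how utility arises.

Theorems 1 and 2 remain true, with shares measured by the value of the cake received. Theorem 4 remains true for the average of these shares, and Theorem 3 for net utility.

In particular, an anonymous auction of this kind for many items and additive bidders, if it resists pairs, gets at most $4/n$ of the optimal welfare in the worst case. For a single item, the second-price auction is anonymous, efficient and weakly group-strategyproof.

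## 7 Related work and discussion

Strategyproof cake cutting was introduced by Chen et al. [7] and Mossel and Tamuz [14]. Bu et al. [6] showed that no deterministic strategyproof algorithm for two agents with piecewise constant valuations is proportional. Halpern et al. [11] study truthful mechanisms for random additive valuations. The group-strategyproofness result in [2] builds on work of Bogomolnaia and Moulin [5] for dichotomous preferences.

Earlier impossibility results mostly assume exact efficiency. Examples are Schummer's theorem for two agents with linear preferences [16], and the results of Bade [3] and of Aziz and Kasajima [1] on coalitions in random assignment. They do not bound how much efficiency must be lost. Results on bribes and on collusion-resistant auctions [17, 9] allow side payments within the coalition, which we do not need.

The closest structural result is due to Satterthwaite and Sonnenschein [15]. They showed that strategyproof mechanisms on rich domains are locally hierarchical, assuming differentiability, non-bossiness and further regularity. The idea of studying who affects whom to first order goes back to them. Barberà and Jackson [4] showed that strategyproof exchange on classical preference domains reduces to trade in fixed proportions, under conditions that include anonymity and non-bossiness. Theorem 1 concerns the much smaller linear domain and needs only measurability. In return it is asymptotic, and we give no explicit bound on $m$.

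Several tools are borrowed. Lemma 1 is a standard consequence of McDiarmid's inequality [12], and interpolating a Gaussian covariance is Slepian's method [18]. Hiding ranks by Ramsey's theorem goes back to Moran et al. [13], and Gravin et al. [10] study the kind of distribution that we use for Theorem 2. The derivative identity in the proof of Theorem 4 is the classical one for infinitesimal rigid motions.

## 8 Conclusion

For piecewise constant valuations, resisting individual manipulation costs a constant factor. Resisting coalitions costs an unbounded factor in the guarantee to each agent, and anonymous algorithms cannot improve on the guarantee of equal division.

The main open problem is the gap between $1/n$ and $1/(1+H_{n-1})$ without anonymity. It would also be interesting to know whether envy-freeness or proportionality can replace anonymity in Theorem 3.

## Appendix

### Proof of Lemma 1

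Replace $E$ by a compact subset of probability at least $c/2$. Let $d$ be the least number of cells in which $\omega$ differs from a point of this subset. Changing one cell changes $d$ by at most $1$. McDiarmid's inequality therefore bounds each of $\Pr[d\ge\mathbb Ed+t]$ and $\Pr[d\le\mathbb Ed-t]$ by $e^{-2t^2/m}$.

Since $\Pr[d=0]\ge c/2$, the lower tail gives $\mathbb Ed=O(\sqrt m)$. The upper tail then gives $d\le m^{2/3}$ w.h.p., at a rate that depends only on $c$. ∎

### Proof of Lemma 2

By Lemma 1, w.h.p. there is a tuple $(\tilde Y,\tilde X^1,\dots,\tilde X^r)$, close to the sampled one, that satisfies the inequalities. A row $w$ close to $X^l$ differs from $\tilde X^l$ in at most $2m^{2/3}$ cells. By (3), replacing $\tilde X^l$ by $w$ changes $U_1$ by at most $2m^{-1/3}$. ∎

### Proof of Lemma 3

Let $R(y,t)=\sup_{0<|h|\le t}|(Q(y+h)-Q(y))/h-Q'(y)|$. Then $R\le2L$, and $R(y,t)\to0$ as $t\to0$ for almost every $y$. Splitting according to whether $|\Delta|\le\sqrt s$ bounds the expectation by
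$$s\,\big(\mathbb E R(G,\sqrt s)^2\big)^{1/2}+2L\,s^{3/2}.$$
This is $o(s)$ by dominated convergence. ∎

### Proof of Lemma 4

Enlarge the family of functions to a countable set $\Theta$ of bounded functions that is dense in $L^1(p)$ and closed under rational linear combinations and absolute values. Add the quantities $\langle\theta(g),1\rangle-\int\theta p$ to the list of statistics. They tend to $0$ in probability by the law of large numbers.

For each $k$ and all large $m$, some profile in $B_m$ makes the first $k$ statistics at most $1/k$ in absolute value. A diagonal argument gives a subsequence on which all statistics tend to $0$ and every $\langle\theta(g),x_i(g)\rangle$ has a limit $\ell_i(\theta)$.

We have $|\ell_i(\theta)|\le\int|\theta|p$. So $\ell_i$ extends to a bounded linear functional on $L^1(p)$, given by a bounded function $\xi_i$. For $\theta\ge0$ we have $\ell_i(\theta)\ge0$ and $\sum_i\ell_i(\theta)\le\int\theta p$. Hence $\xi$ is a rule. ∎

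### Proof of Lemma 5

Take the pair to be $\{1,2\}$, and let $z$ denote the other rows. Suppose that the claim fails. In case (a), the stated event then has probability bounded below for infinitely many $m$. In case (b), the same holds for the event $\Gamma_1(\partial_2\psi)\ge\gamma$, for some $\gamma>0$ and possibly after replacing $\psi$ by $-\psi$. Put $\alpha=\gamma/20$.

*Step 1: moving the signals.* For small $t$, the function $p_t=p-t\,\partial_1\partial_2\psi$ is a positive density. Integrating out coordinate $1$ gives a marginal that does not depend on $t$, and the same is true of coordinate $2$.

For $i\in\{1,2\}$, let $T^i_{s,t}$ change only coordinate $i$, by the increasing map that carries its conditional distribution under $p_s$ to that under $p_t$. Then $T^i_{s,t}$ carries $p_s$ to $p_t$, and $T^i_{s,t}T^i_{0,s}=T^i_{0,t}$.

For $i=1$, the new coordinate $y_1'$ solves
$$\int_{y_1}^{y_1'}p(r,y_{-1})\,dr=t\,\partial_2\psi(y_1',y_{-1})-s\,\partial_2\psi(y).$$
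The map is smooth by the implicit function theorem, and it is the identity outside the support of $\psi$. The case $i=2$ is symmetric. With $h_1=\partial_2\psi/p$ and $h_2=\partial_1\psi/p$, we get, uniformly in $y$,
$$(T^i_{s,t}y)_i=y_i+(t-s)h_i(y)+O(s^2+t^2).$$

Given $\delta>0$ and a random profile $g$, define
$$g'=T^2_{\delta/2,\delta}\,T^1_{0,\delta/2}\,g,\qquad g^{(i)}=T^i_{\delta,3\delta/2}\,g'.$$
Conditionally on $z$, the pair $(g',g^{(i)})$ has the same distribution as $(T^i_{0,\delta}g,\,T^i_{0,3\delta/2}g)$. Moreover, $g'_i-g_i$ and $g^{(i)}_i-g'_i$ both equal $\frac\delta2h_i(g)+O(\delta^2)$.

Write $A_i=Q'(g_i)h_i(g)$. By Lemma 3 and the law of large numbers, for each sufficiently small fixed $\delta$, w.h.p.
$$\|Q((T^i_{0,\delta}g)_i)-Q(g_i)-\delta A_i\|\le\alpha\delta,\qquad \|Q(g_i)-2Q(g'_i)+Q(g^{(i)}_i)\|\le\alpha\delta. \tag{4}$$

*Step 2: slopes.* Let $f_i(t)=U_i(T^i_{0,t}g)$ and $r_i(t)=(f_i(t)-f_i(0))/t$. By (3), there is a constant $C$ with $|r_i(t)|\le C$ for all small $t$.

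Fix an integer $K>2C/\alpha$, and put $\delta_k=(3/2)^k\delta_0$ for $0\le k\le K$. Choose $\delta_0$ so small that (4) holds w.h.p. for all these values. Call $g$ *regular* if it does.

If $g$ is regular and $\langle A_i,x_i(g)\rangle\ge\gamma$, then
$$r_i(\delta_k)\ge19\alpha,\qquad r_i(\delta_{k+1})\ge r_i(\delta_k)-2\alpha. \tag{5}$$
The first inequality follows from (2) at $g$ and from (4). For the second, put $t=\delta_k$ and $d=\langle A_i,x_i(T^i_{0,t}g)\rangle$. Applying (2) at $T^i_{0,t}g$ gives
$$f_i(0)\ge f_i(t)-td-\alpha t,\qquad f_i(\tfrac32t)\ge f_i(t)+\tfrac12td-\tfrac52\alpha t .$$
Eliminating $d$ proves (5).

*Step 3: fixing target utilities.* Regularity holds w.h.p. So, by Markov's inequality, we can fix $z$ with two properties. Conditionally on $z$, the profile is regular with probability at least $1/2$. Conditionally on $z$, it is also both regular and in the assumed event with probability bounded below. From now on we condition on $z$.

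Put $\eta=\alpha\delta_0/4$. Partition the range of the vector $(f_i(0),f_i(\delta_0),\dots,f_i(\delta_K))$ into finitely many cubes of side $\eta$. By the pigeonhole principle, there is a fixed vector $\bar f_i$ with two properties:

- its slopes $\bar r_i$ satisfy (5) and are at most $C$;
- with probability bounded below, $f_i$ is within $\eta$ of $\bar f_i$ at all these points.

In case (a) this applies to both agents. In case (b) it applies to agent $1$. There, anonymity and symmetry give $f_2$ the same conditional distribution as $f_1$, so we take $\bar f_2=\bar f_1$.

The sum $\bar r_1+\bar r_2$ stays in $[0,2C]$, so it increases by at most $\alpha$ from some $\delta=\delta_k$ to $\delta_{k+1}$. By (5), each $\bar r_i$ then increases by at most $3\alpha$. Hence, for both agents,
$$2\bar f_i(\delta)-\bar f_i(\tfrac32\delta)-\bar f_i(0)=\delta\big(2\bar r_i(\delta)-\tfrac32\bar r_i(\tfrac32\delta)\big)\ge5\alpha\delta. \tag{6}$$

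*Step 4: the manipulation.* For each agent $i$, apply Lemma 2 once to $g$ and once to the pair $(g',g^{(i)})$. All four conclusions hold w.h.p., so they hold for some regular $g$.

Each application adjusts only the partner's row. We obtain profiles $\tilde g$ and $\tilde g'$ whose first two rows are close to those of $g$ and $g'$, and whose other rows are $z$. Let $\hat g^{i}$ be $\tilde g'$ with row $i$ replaced by $g^{(i)}_i$. Then $U_i(\tilde g)$, $U_i(\tilde g')$ and $U_i(\hat g^i)$ are within $\eta+o(1)$ of $\bar f_i(0)$, $\bar f_i(\delta)$ and $\bar f_i(\frac32\delta)$, respectively.

Let the true profile be $\tilde g$, and let the pair report $\tilde g'$. By (2),
$$\langle Q(g^{(i)}_i)-Q(\tilde g'_i),x_i(\tilde g')\rangle\le U_i(\hat g^i)-U_i(\tilde g').$$
By (1), agent $i$ therefore obtains at least
$$2U_i(\tilde g')-U_i(\hat g^i)-\|Q(\tilde g_i)-2Q(\tilde g'_i)+Q(g^{(i)}_i)\|.$$
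By (4) and (6), this exceeds $U_i(\tilde g)$ by at least $5\alpha\delta-4\eta-\alpha\delta-o(1)\ge3\alpha\delta_0-o(1)$. Both agents gain, a contradiction. ∎

### Proof of Lemma 6

Suppose that the probability is bounded below for infinitely many $m$. Consider the flow with velocity $w_i/p$ in each coordinate $i\in S$ and velocity zero in the others. Since $\sum_{i\in S}\partial_iw_i=0$, it preserves $p$, also conditionally on the coordinates outside $S$.

Let $g^*$ be the image of $g$ at time $\delta$. By Lemma 3, for a small fixed $\delta$, w.h.p.
$$\|Q(g^*_i)-Q(g_i)-\delta\,Q'(g_i)w_i(g)/p(g)\|\le\gamma\delta/4\quad\text{for all } i\in S. \tag{7}$$

By the pigeonhole principle, there is an event $E$ of probability bounded below on which, for all $i\in S$, $\Gamma_i(w_i)\ge\gamma$ and $U_i$ lies in a fixed interval of length $\gamma\delta/4$. Fix the rows outside $S$ so that $E$ has conditional probability bounded below and (7) has conditional probability at least $1/2$.

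The profiles $g$ and $g^*$ have the same conditional distribution. By Lemma 1, some $g$ satisfying (7) admits profiles $\tilde g,\tilde g^*\in E$ that are close to $g$ and $g^*$ and have the same rows outside $S$.

Let the true profile be $\tilde g^*$, and let $S$ report $\tilde g$. The functions in (7) are bounded, so (7) holds for $\tilde g$ and $\tilde g^*$ up to $o(1)$. By (1), each $i\in S$ obtains at least
$$U_i(\tilde g)+\gamma\delta-\gamma\delta/4-o(1)\ge U_i(\tilde g^*)+\gamma\delta/2-o(1),$$
a contradiction. ∎

### Proof of Theorem 1

Let $B_m$ be the event that no serial rule satisfies the conclusion, and suppose that $\Pr[B_m]>\varepsilon$ for infinitely many $m$.

For each pair $i\neq j$, choose countably many test functions $\psi$ for which the pairs $(\partial_j\psi,\partial_i\psi)$ are $L^1$-dense among all such pairs. For each coalition, choose a countable $L^1$-dense set of the fields $w$ in Lemma 6. By Lemmas 5(a) and 6, the positive parts of
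$$\min\{\Gamma_i(\partial_j\psi),\Gamma_j(\partial_i\psi)\}\qquad\text{and}\qquad\min_{i\in S}\Gamma_i(w_i)$$
tend to $0$ in probability.

Apply Lemma 4 to these statistics, to the bounded functions that define them, and to the given functions $\theta$. Let $\xi$ be the limit rule, and put $\zeta_i=Q'(y_i)\xi_i$. Since $\zeta_i$ is bounded, density gives two conclusions.

1. For every test function $\psi$, the numbers $\int\zeta_i\partial_j\psi$ and $\int\zeta_j\partial_i\psi$ are not both positive. Applying this to $-\psi$ as well shows that their product is at most $0$.
2. For every coalition $S$, the vectors $(\int\zeta_iw_i)_{i\in S}$, where $w$ ranges over the fields in Lemma 6, form a subspace that misses the open positive orthant.

By the separating hyperplane theorem, some nonzero $\lambda\in\mathbb R^S_{\ge0}$ is orthogonal to this subspace. For distinct $i,j\in S$, take $w_i=\partial_j\psi$, $w_j=-\partial_i\psi$, and all other components zero. This gives
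$$\lambda_i\int\zeta_i\partial_j\psi=\lambda_j\int\zeta_j\partial_i\psi .$$
By the first conclusion, the product of these two equal numbers is at most $0$. So both vanish.

Choose $i\in S$ with $\lambda_i>0$. Then $\partial_j\zeta_i=0$ as a distribution, for all $j\in S\setminus\{i\}$. Since $Q'>0$, the function $\xi_i$ does not depend on these coordinates.

Start with $S=N$ and repeatedly remove the chosen agent. This shows that $\xi$ is serial. The profiles from Lemma 4 then satisfy the conclusion for large $m$, although they lie in $B_m$. ∎

### Proof of Theorem 2

Fix a small $\alpha>0$.

*Step 1: hiding ranks.* For an increasing $n$-tuple $a$ in $\{1,\dots,M\}$ and $I\subseteq N$, let $a_I$ be the subtuple indexed by $I$. We claim that, for large $M$, there is a distribution over $a$ under which the laws of $a_I$ and $a_{I'}$ are within $\alpha$ in $L^1$ whenever $|I|=|I'|$.

Consider a zero-sum game. One player picks $a$. The other picks, for each such pair $(I,I')$, a function $f_{I,I'}$ on increasing $|I|$-tuples with values in $[-1,1]$. She receives
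$$\sum_{I,I'}\big(f_{I,I'}(a_I)-f_{I,I'}(a_{I'})\big).$$

There are at most $4^n$ pairs. By Ramsey's theorem, if $M$ is large, then for every choice of functions there is an $n$-set on whose subtuples each function varies by at most $\alpha/4^n$. Against this set her payoff is at most $\alpha$.

Her strategies form a compact convex set, and her payoff is linear in them. By the minimax theorem, one distribution over $a$ holds all her strategies to at most $\alpha$. Her best payoff against it is the sum of the $L^1$ distances, which proves the claim.

*Step 2: the prior.* Draw $a$ and assign its entries to the agents in uniformly random order. Let $\pi$ be the law of the resulting level vector $\ell$, and let $\pi_i$ be $\pi$ conditioned on $\ell_i$ being largest.

A cell draws $\ell$ with probability proportional to $\pi(\ell)K^{-\max\ell}$. Agent $i$'s signal is $\Phi^{-1}(K^{\ell_i-M-1})$ plus independent normal noise of variance $\sigma^2$. The signal density $p$ is positive and smooth, and we take $Q=\Phi$.

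Let $\nu_i$ be the probability density proportional to $Q(y_i)p(y)$. Agent $i$'s share under a rule $\xi$ is then $s_i=\int\xi_i\nu_i$. Let $\hat\pi_i$ be the law of the signals when $\ell$ is drawn from $\pi_i$.

Without noise, $\nu_i$ weights $\ell$ in proportion to $\pi(\ell)K^{\ell_i-\max\ell}$, and this distribution tends to $\pi_i$ as $K\to\infty$. Choosing $K$ large and then $\sigma$ small therefore ensures two things: $\nu_i$ is within $\alpha$ of $\hat\pi_i$ in $L^1$, and $y_i$ is the largest signal with $\hat\pi_i$-probability at least $1-\alpha$. Giving each cell to the agent who values it most thus gives everyone share at least $1-3\alpha$, w.h.p.

*Step 3: serial rules.* Let $\xi$ be serial. By symmetry, assume that its order is $1,\dots,n$. Fix $k<n$.

Under $\pi_n$, agent $k$ has the highest level among the first $k$ agents with probability $1/k$. Given this event, the relative order of these agents is uniform subject to $k$ being highest, and it is independent of the set of levels they hold. The same is true under $\pi_k$. By Step 1, the two laws of $(\ell_1,\dots,\ell_k)$ are within $\alpha$.

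Since $\xi_k$ depends only on the first $k$ signals,
$$\int\xi_k\,d\hat\pi_n\ge\frac1k\Big(\int\xi_k\,d\hat\pi_k-\alpha\Big)\ge\frac{s_k-2\alpha}{k}.$$
We also have $\int\xi_n\,d\hat\pi_n\ge s_n-\alpha$. These $n$ integrals sum to at most $1$, so
$$\min_i s_i\le\frac1{1+H_{n-1}}+2\alpha .$$

Now apply Theorem 1 with the functions $\theta(v)=v_i$. For large $m$, with probability close to one, the algorithm's shares are within $\alpha$ of those of a serial rule. Taking $\alpha=\varepsilon/3$ completes the proof. ∎

### Proof of Lemma 7

Suppose that the claim fails for agents $1$ and $2$. By symmetry, there is $\gamma>0$ such that $\Pr[U_1-U_2\ge5\gamma]$ is bounded below for infinitely many $m$.

By the pigeonhole principle, we can fix the other rows $z$ and numbers $u^+\ge u^-+5\gamma$ so that the events $|U_1-u^+|\le\gamma$ and $|U_2-u^-|\le\gamma$ have conditional probability bounded below. By anonymity, $U_1$ and $U_2$ have the same conditional distribution. So all four events $|U_i-u^\pm|\le\gamma$ have this property.

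Apply Lemma 2 four times to one random profile $g$. We get profiles $g^+$ and $g^-$, whose first two rows are close to those of $g$ and whose other rows are $z$, with $|U_i(g^\pm)-u^\pm|\le\gamma+o(1)$ for $i=1,2$. By (1), at the true profile $g^-$ both agents gain at least $3\gamma-o(1)$ by reporting $g^+$, a contradiction. ∎

### Proof of Theorem 3

Let $\mu>0$ be the mean of $F$. For $\rho\in[0,1)$, let $p_\rho$ be the centered Gaussian density with covariance $\Sigma_\rho=(1-\rho)I+\rho J$, where $J$ is the all-ones matrix. Define
$$u(\rho)=\inf\{u:\ \Pr\nolimits_\rho[U_1>u]\to0\}.$$
The $U_i$ are identically distributed, and each agent's value for the cake tends to $\mu$. So it suffices to prove that $u(0)\le\mu/n$.

*Step 1: comparing two priors.* Couple a profile $g$ drawn from $p_\rho$ with another random profile $g^*$. Suppose that, w.h.p. and for all $i$,
$$U_i(g^*)\le u^*\qquad\text{and}\qquad\langle Q(g_i^*)-Q(g_i),x_i(g)\rangle\ge-\beta .$$
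Then $u(\rho)\le u^*+\beta$.

Otherwise, by Lemma 7, there is $\gamma>0$ such that, for infinitely many $m$, all $U_i(g)$ exceed $u^*+\beta+\gamma$ with probability bounded below. By (1), the grand coalition at some true profile $g^*$ then gains $\gamma$ per member by reporting $g$.

*Step 2: a vanishing statistic.* Write $p=p_\rho$. Lemma 5(b) applies to $\psi=\chi p$ for every smooth radial cutoff $\chi$. Moreover,
$$\mathbb E\,|\Gamma_i(\partial_jp)-\Gamma_i(\partial_j(\chi p))|\le L\int|\partial_j((1-\chi)p)|,$$
and the right side can be made arbitrarily small. Hence $\Gamma_i(\partial_jp)\to0$ in probability for all $i\ne j$.

*Step 3: raising the correlation.* Fix $\bar\rho<1$, and let $0\le\rho<\rho+\delta\le\bar\rho$. In each cell put $g^*=\Sigma_{\rho+\delta}^{1/2}\Sigma_\rho^{-1/2}g$, so that $g^*$ is drawn from $p_{\rho+\delta}$. These matrices commute, so uniformly in $\rho$,
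$$\Sigma_{\rho+\delta}^{1/2}\Sigma_\rho^{-1/2}=I+\tfrac\delta2(J-I)\Sigma_\rho^{-1}+O(\delta^2).$$
Since $\Sigma_\rho^{-1}y=-\nabla p(y)/p(y)$, in each cell
$$g^*_i=g_i-\frac\delta2\sum_{j\ne i}\frac{\partial_jp(g)}{p(g)}+O(\delta^2|g|).$$

Each signal is standard normal for every $\rho$. By Lemma 3 and the law of large numbers, there is a function $e(\delta)>0$, independent of $\rho$ and tending to $0$ with $\delta$, such that w.h.p.
$$\langle Q(g_i^*)-Q(g_i),x_i(g)\rangle\ge-\frac\delta2\sum_{j\ne i}\Gamma_i(\partial_jp)-\delta e(\delta).$$
By Step 2, the right side is w.h.p. at least $-2\delta e(\delta)$. Step 1 now gives $u(\rho)\le u(\rho+\delta)+2\delta e(\delta)$. Summing over equal steps from $0$ to $\bar\rho$ and letting $\delta\to0$ gives $u(0)\le u(\bar\rho)$.

*Step 4: identical valuations.* Let $W,W_1,\dots,W_n$ be independent standard normal rows. Put $g_i=\sqrt{\bar\rho}\,W+\sqrt{1-\bar\rho}\,W_i$ and $g^*_i=W$.

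At $g^*$, anonymity makes all utilities equal, so each is at most $\langle Q(W),1\rangle/n$, which tends to $\mu/n$. In each cell, $\mathbb E|Q(g_i^*)-Q(g_i)|\le L\sqrt{2(1-\bar\rho)}$. By Step 1,
$$u(0)\le u(\bar\rho)\le\mu/n+L\sqrt{2(1-\bar\rho)}.$$
Letting $\bar\rho\to1$ completes the proof. ∎

### Proof of Theorem 4

Let $\beta_n=(n-1)/\lfloor n^2/4\rfloor$, and note that $\beta_n<4/n$. We show that, for every $\beta>\beta_n$, the average share is w.h.p. at most $\beta$. Lemma 7 then gives the theorem.

Suppose instead that the average share exceeds $\beta$ with probability bounded below for infinitely many $m$. Use Lemmas 4 and 5(b) with a countable dense family of test functions, as in the proof of Theorem 1. We obtain a rule $\xi$ with average share at least $\beta$ such that $\zeta_i=Q'(y_i)\xi_i$ satisfies
$$\int\zeta_i\,\partial_j\psi=0\quad\text{for all } i\ne j\text{ and all test functions }\psi\text{ symmetric in } i,j. \tag{8}$$
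Averaging $\xi$ over all relabellings of the agents preserves these properties. So we may assume that $\xi$ treats the agents symmetrically.

Apply (8) to the sum of an arbitrary test function and its image under swapping coordinates $i$ and $j$. This gives $\partial_j\zeta_i+\partial_i\zeta_j=0$ as distributions. For distinct $i,j,k$,
$$\partial_j\partial_k\zeta_i=-\partial_i\partial_k\zeta_j=\partial_i\partial_j\zeta_k=-\partial_j\partial_k\zeta_i ,$$
so $\partial_j\partial_k\zeta_i=0$.

It follows that $\int\zeta_1\prod_k\theta_k(y_k)\,dy=0$ whenever the $\theta_k$ are test functions of one variable and two of $\theta_2,\dots,\theta_n$ have integral zero. By density, this extends to integrable $\theta_k$. Since $Q'>0$ almost everywhere, the functions $Q'\theta_1$ are dense in $L^1$. The same identity therefore holds with $\xi_1$ in place of $\zeta_1$.

Let $\varphi$ be the standard normal density, and let $\nu=Q\varphi/\mu$, which is also a probability density. For $1\le r\le n$, put
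$$a_r=\int\xi_1(y)\prod_{k\le r}\nu(y_k)\prod_{k>r}\varphi(y_k)\,dy .$$
The common share under $\xi$ is $a_1$.

By symmetry, $a_{r+2}-2a_{r+1}+a_r$ is an integral with two factors $\nu-\varphi$, so it vanishes. Thus $a_r$ is affine in $r$. Since $a_n\ge0$, we get $a_r\ge a_1(n-r)/(n-1)$.

Symmetry and $\sum_i\xi_i\le1$ also give $ra_r\le1$. Taking $r=\lfloor n/2\rfloor$ yields $a_1\le\beta_n<\beta$, a contradiction. ∎

### Proof of Proposition 1

Let $\tau<1/(2n)$. Mix the uniform distributions on $[\frac12,1]$, $[0,1]$ and $[0,\tau^2]$ with weights $\tau$, $\tau^2$ and $1-\tau-\tau^2$. The mixture has a density and is gapless.

Call a cell *high* for an agent if she values it at least $\frac12$. A cell is high with probability less than $2\tau$. High cells contribute at least $\tau/2$ to the mean value, and the other cells contribute at most $2\tau^2$.

In any fixed order, an agent's predecessors remove a piece of length at most $2n\tau$, chosen independently of her values. W.h.p. her quota lets her take everything that remains of her high cells. By the law of large numbers, her share is w.h.p. at least $(1-2n\tau)(1-4\tau)-o(1)$. A union bound over agents and orders, with $\tau$ small enough, completes the proof. ∎
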